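# Optimal Worst-Case Privacy from Teacher Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

A label on which many teachers agree says little about the data of any one of them. The PATE analysis of Papernot et al. quantifies this: it bounds the privacy moments of an $\varepsilon$-differentially private query by a function of the probability $q$ of missing the likeliest label. That bound is not tight. It also depends on the sensitive data, so its sum over queries is not a differential privacy guarantee.

We address both problems. We determine the best possible bound for every $\varepsilon$, $q$ and moment order. For small $\varepsilon$, a query costs a fraction $\varphi(q)=\min\{1,q/(1-q)\}$ of a worst-case query. We then give a stopping rule that makes this accounting valid for all datasets and all adaptive students, without altering any label.

Suppose that students of total cost at most $N$, with every $q\le\bar q<1/2$, must be served with probability $1-\eta$. Our rule has the worst-case moments of
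$$N+(1+o(1))\,\frac{\sqrt{2N\log(1/\eta)}}{1-\bar q}$$
queries, however many are asked. In a range of orders that we specify, both terms are optimal, including their constants.

## 1 Introduction

Models trained on sensitive records can disclose them. In Private Aggregation of Teacher Ensembles (PATE), Papernot et al. (2017) train teachers on disjoint parts of the data and publish only a student, which learns from noisy votes of the teachers. Their main theorem shows that a vote with a nearly certain result has a small privacy cost.

Turning this theorem into differential privacy takes a further step. Agreement among teachers is a property of the dataset, and on another dataset the same queries may be expensive. The curator must be prepared to stop, and the time at which it stops is itself a disclosure.

Earlier work handles this in three ways. Papernot et al. (2017; 2018) publish a noisy value of the data-dependent cost, which does not improve the worst-case guarantee. Redberg et al. (2023) test that value and then release or withhold a whole batch. Cohen & Lyu (2023) allow adaptive queries, but withhold some labels and lose a constant factor.

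We show that no constant factor need be lost, and we identify the remaining overhead. The main idea is to make the charge for a query depend on the label that was released, in such a way that neighboring datasets keep almost the same accounts. Our contributions are the following.

- We find the exact form of the main theorem of PATE (Theorem 1). It is strictly stronger for every $q>0$ at which the original applies, and the ratio between the two bounds is unbounded.
- We give a stopping rule under which this bound, up to lower-order terms, is a worst-case guarantee for adaptive students (Theorems 2 and 4). Nothing depends on the number of queries, classes or possible datasets.
- We prove that the overhead of the rule is optimal, with its constant (Theorem 5).
- We prove that looking at the released labels is necessary. A rule that ignores them, such as a noisy test of the running data-dependent cost, has overhead $\Omega(N^{2/3})$ (Theorem 6).

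## 2 Answering a student under a private budget

This section describes the interaction and the stopping rule.

### 2.1 Queries and stopping rules

**Queries:** A query is an $(\varepsilon,0)$-differentially private mechanism with finitely many outcomes. The PATE aggregator returns $\arg\max_j\{n_j+\mathrm{Lap}(1/\gamma)\}$ for vote counts $n_j$, and is a query with $\varepsilon=2\gamma$.

At step $t$, the student chooses a query $\mathcal M_t$ using the earlier answers. It receives $o_t$, drawn with fresh randomness from the law $p_t$ of $\mathcal M_t(d)$. Let $o_t^*$ be a most likely outcome and put
$$q_t=1-p_t(o_t^*),\qquad \varphi(q)=\min\Big\{1,\frac q{1-q}\Big\}.$$
For the PATE aggregator, $q_t$ is a one-dimensional integral determined by the votes. There is a finite horizon $T$, on which none of our bounds depends.

**Stopping rules:** Before an answer is drawn, a stopping rule may end the interaction. It may use the dataset, the queries, the earlier answers and secret coins. The student sees $o_1,\dots,o_\tau$, where $\tau$ is the number of answers given.

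**Definition 1.** A stopping rule is *$(N,\bar q,\eta)$-complete* if, for every dataset and student, with probability at least $1-\eta$ it answers every query $t$ for which $\sum_{i\le t}\varphi(q_i)\le N$ and $\max_{i\le t}q_i\le\bar q$.

The conditions in this definition concern utility only. Privacy is required on all datasets and against all students.

### 2.2 Charging the student for the label it receives

**Smoothing the cost:** We first remove the corner of $\varphi$ at $1/2$. For $h\in(0,1/4]$, define
$$\psi(q)=\begin{cases}\varphi(q)+4y(1-y/h)^2&\text{if } y=\tfrac12-q\in[0,h],\\ \varphi(q)&\text{otherwise.}\end{cases}$$

**The tangent rule:** Given a budget $K$, let $s=(K/h^2)^{1/3}$. Draw a secret $\xi\sim\mathrm{Lap}(1)$ and set $W_0=0$. At step $t$:

1. Release $o_t\sim p_t$.
2. Set $W_t=W_{t-1}+w_t$, where
$$w_t=\psi(q_t)+\psi'(q_t)\big(\mathbf 1[o_t\ne o_t^*]-q_t\big).$$
3. Stop with probability $\pi_t=\min\{1,\;q_t\,e^{(W_t-K)/s+\xi}\}$. At the horizon, set $\pi_T=1$.

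The account $W_t$ is never published.

**Why the tangent helps:** The mean of $w_t$ is $\psi(q_t)$. If we charged $\psi(q_t)$ itself, the accounts of two neighboring datasets could drift apart by about $\varepsilon K$. With the tangent term, the first-order difference between their charges has mean zero. For fixed $h$, the accounts then differ by only about $\varepsilon\sqrt K+\varepsilon^2K$, which takes far less noise to hide.

## 3 Privacy analysis of the stopping rule

### 3.1 Preliminaries and the original analysis of PATE

Let $P,P'$ be the output laws of a mechanism on neighboring datasets $d,d'$. For $l>0$, its privacy moment is
$$\alpha(l;d,d')=\log\sum_oP(o)^{l+1}P'(o)^{-l}=l\,D_{l+1}(P\|P'),$$
where $D_\lambda$ is the Rényi divergence. For a stopping rule, $\alpha(l)$ denotes the supremum of the moment of the student's view over all students and all neighboring pairs. By the tail bound of Abadi et al. (2016), the interaction is $(\varepsilon_{\rm tot},\delta)$-differentially private with
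$$\varepsilon_{\rm tot}=\big(\alpha(l)+\log(1/\delta)\big)/l.\tag{1}$$

Throughout the paper we write
$$u=\tfrac12\,l(l+1)\varepsilon^2,\qquad x=(l+1)\varepsilon.$$
Every query has moment at most $u$ (Bun & Steinke, 2016), so $u$ is our unit of cost.

Theorem 3 of Papernot et al. (2017) states that if $\Pr[\mathcal M(d)\ne o^*]\le q<1/(1+e^\varepsilon)$, then
$$\alpha(l;d,d')\le\log\Big(qe^{\varepsilon l}+(1-q)\Big(\frac{1-q}{1-e^\varepsilon q}\Big)^l\Big).\tag{2}$$

### 3.2 The exact cost of one query

The first term in (2) supposes that the unlikely outcomes lose probability on $d'$. The second supposes that they gain it. The two extremes cannot occur together, and the next theorem, proved in Appendix A, accounts for this exactly.

**Theorem 1.** *Let $\varepsilon,l>0$, $q\in[0,1]$ and $\hat q=\min\{q,1/(1+e^\varepsilon)\}$. Over all $(\varepsilon,0)$-differentially private $\mathcal M$ and neighbors $d,d'$ with $\Pr[\mathcal M(d)\ne o^*]\le q$ for some $o^*$, the maximum of $\alpha(l;d,d')$ is*
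$$A(l,q)=\max_{r\in\{e^{-\varepsilon},e^{\varepsilon}\}}\log\Big(\hat q\,r^{-l}+(1-\hat q)\Big(\frac{1-\hat q}{1-r\hat q}\Big)^l\Big).$$
*Moreover, $A(l,q)\le u\,e^{4x}\varphi(q)$.*

For fixed $l$ and $0<q<1/2$, as $\varepsilon\to0$, bound (2) is $2ql\varepsilon+O(\varepsilon^2)$. The true maximum is of order $\varepsilon^2$.

### 3.3 A sharp worst-case analysis

The tangent rule is private with no assumption on consensus.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $hK\ge C$, let $l>0$, and put $\Gamma=s(1+x^2K)$. If $x^2\Gamma\le c$, then the tangent rule satisfies*
$$\alpha(l)\le u\,(K+C\Gamma+CxK).$$

It also lets the student spend nearly all of $K$.

**Lemma 3.** *Let $N\ge1$, $V>0$, $\eta\in(0,1)$ and $L'=\log(2/\eta)$. Suppose that*
$$K\ge N+\sqrt{2VL'}+4L'+s\log(8N/\eta^2).$$
*With probability at least $1-\eta$, the tangent rule answers every query $t$ for which*
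$$\sum_{i\le t}\psi(q_i)\le N\quad\text{and}\quad\sum_{i\le t}\psi'(q_i)^2q_i(1-q_i)\le V.$$

Combining the two gives our main result. In the remaining statements, $\bar q\in(0,1/2)$ is fixed, $N\to\infty$, and
$$L=\log(1/\eta),\qquad \log N\le L=o(N^{1/4}),\qquad \Delta=\frac{\sqrt{2NL}}{1-\bar q}.$$
The parameters $\varepsilon$ and $l$ may vary with $N$, and implied constants may depend on $\bar q$. Call an order $l$ *moderate* if $x\le3\sqrt{L/N}$.

**Theorem 4.** *With suitable $K$ and $h$, the tangent rule achieves either of the following, uniformly over moderate orders.*

*(a) It is $(N,\bar q,\eta)$-complete, and $\alpha(l)\le u\big(N+(1+o(1))\Delta+O(xN)\big)$.*

*(b) It is $(N,1,\eta)$-complete, and $\alpha(l)\le u\big(N+O((NL)^{3/5})\big)=(1+o(1))\,uN$.*

For example, let $\delta=\eta$ and $N\varepsilon^2\le L$. The order $l=\sqrt{2L/N}/\varepsilon$ is moderate, so part (a) and (1) give
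$$\varepsilon_{\rm tot}\le\tfrac12N\varepsilon^2+\varepsilon\sqrt{2N\log(1/\delta)}+O\big(\varepsilon\log(1/\delta)\big).$$
The first two terms are the usual concentrated composition bound for $N$ queries. Here $N$ measures only the teachers' disagreement, and the number of labels released may be arbitrarily larger.

The next two results, proved in Appendix B, show that the analysis is tight.

**Theorem 5.** *Consider any $(N,\bar q,\eta)$-complete stopping rule and any order $l$ with $x^2N=o(L)$. Then $\alpha(l)\ge(1-o(1))\,uN$. If the moments of the rule are at most $(1+o(1))\,uN$ uniformly over moderate orders, then*
$$\alpha(l)\ge u\big(N+(1-o(1))\Delta\big).$$

At these orders $xN=o(\Delta)$. So both parts of Theorem 4 have the best leading term. Among rules that have this leading term at all moderate orders, part (a) has the best second term.

Call a rule *label-blind* if its stopping time is independent of the answers whenever the dataset and the queries are fixed in advance. Any rule computed from the vote histograms and independent noise is label-blind.

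**Theorem 6.** *Fix $l>0$ and let $N\varepsilon^2=O(1)$. Every label-blind $(N,\bar q,\eta)$-complete rule has $\alpha(l)\ge u\big(N+\Omega(N^{2/3})\big)$.*

In the same setting the tangent rule has overhead $(1+o(1))\Delta=o(N^{2/3})$.

## 4 Evaluation

We compare bounds analytically and report no training experiments.

**One query:** As $q\to0$, both (2) and $A(l,q)$ are asymptotically linear in $q$. Their slopes are
$$e^{\varepsilon l}-1+l(e^\varepsilon-1)\qquad\text{and}\qquad\max_{r=e^{\pm\varepsilon}}\{r^{-l}-1+l(r-1)\}.$$
At the noise level $\gamma=0.05$ of the original experiments, they are as follows.

| Order $l$ | Slope of (2) | Slope of Theorem 1 | Ratio |
|---|---|---|---|
| 2 | 0.432 | 0.0311 | 13.9 |
| 4 | 0.913 | 0.111 | 8.2 |
| 8 | 2.067 | 0.464 | 4.5 |

The Laplace aggregator itself attains the new slope. With two classes and gap $g$, its error probability is $(2+\gamma g)e^{-\gamma g}/4$. Moving one vote multiplies this by a factor that tends to $e^{\pm2\gamma}$ as $g\to\infty$.

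**Many adaptive queries:** The boundary wrapper of Cohen & Lyu (2023) withholds a label with probability $\min\{1/3,q/(1+q)\}$. For small $\varepsilon$, their analysis charges about $7/2$ calls of a $(4\varepsilon/3)$-private mechanism for each withheld label. When the $q_t$ are small, this amounts to about $\frac72(\frac43)^2N\approx6.2N$ units. Theorem 4 needs $(1+o(1))N$ units and withholds nothing before it stops.

## 5 Discussion and related work

Papernot et al. (2018) extended (2) to mechanisms with Rényi guarantees, including the Gaussian noisy maximum. For purely private mechanisms, their theorem reduces to (2). Chadha et al. (2024) compute Rényi divergences of the noisy maximum on given histograms. Such a computation can be smaller than Theorem 1, which is optimal among bounds that use only $\varepsilon$ and $q$, but it remains data-dependent. For $q\ge1/(1+e^\varepsilon)$, Theorem 1 is the known extremality of randomized response (Kairouz et al., 2015).

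The closest work to our main result is target charging (Cohen & Lyu, 2023). It already shows that a worst-case guarantee can scale with the total uncertainty of adaptive queries, so the order of magnitude $q\varepsilon^2$ per query is due to it. Liu et al. (2026) sharpen its tail bounds and combine it with Rényi filters, while keeping the multiplicative overhead per target hit. Redberg et al. (2023) obtain a worst-case guarantee for a batch of PATE queries by a smooth-sensitivity test. Theorem 6 limits online versions of such a test. It does not concern their batch setting.

Stopping rules for privacy budgets were introduced as filters by Rogers et al. (2016). The Rényi filter of Feldman & Zrnic (2021) adds worst-case or per-individual costs, and the filter of Taylor et al. (2026) tracks realized privacy loss. Our account depends on the whole sensitive dataset, so the stopping time needs an analysis of its own.

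We borrow several ideas. The tangent charge is the one-step correction of semiparametric statistics, whose first-order insensitivity is called Neyman orthogonality (Chernozhukov et al., 2018). Savage (1971) uses the same tangent construction for scoring rules. The secret shift $\xi$, and the argument in Step 3 of Appendix A.4, come from the sparse vector technique (Dwork & Roth, 2014). Appendix B uses the group privacy argument of Bun & Steinke (2016).

## 6 Conclusions

The savings that PATE draws from consensus can be made into a worst-case guarantee for adaptive students, at vanishing relative cost. When the votes stay away from ties, we have determined that cost to second order.

The results have limits. Theorem 1 can replace (2) at any parameters, but the constants in Theorem 2 are large and unoptimized, and we claim no gain from the stopping rule at small budgets. The analysis uses pure privacy of each query and does not give a sharp result for Gaussian aggregation. When near ties must be served, the second term lies between $\sqrt{NL}$ and $(NL)^{3/5}$, and its order is open.

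## A Details of the privacy analysis

### A.1 Proof of Theorem 1

Let $\rho=P'/P$, so that $\rho\in[e^{-\varepsilon},e^\varepsilon]$ and $\mathbb E_P\rho=1$. We show that for every convex $f$ on $(0,\infty)$, the maximum of $\mathbb E_Pf(\rho)$ is
$$\max_{r=e^{\pm\varepsilon}}\Big\{\hat qf(r)+(1-\hat q)f\Big(\frac{1-r\hat q}{1-\hat q}\Big)\Big\}.\tag{3}$$
Let $\bar f$ be the affine function that agrees with $f$ at $e^{\pm\varepsilon}$. Then $f\le\bar f$ between these points. The case $q=0$ is trivial.

Suppose $0<q\le1/(1+e^\varepsilon)$. Using an independent coin, choose an event $G\subseteq\{o=o^*\}$ of probability exactly $1-q$. Let $m=\mathbb E[\rho\mid G^c]\in[e^{-\varepsilon},e^\varepsilon]$. On $G$, the ratio $\rho$ is constant and equals $(1-qm)/(1-q)$. Hence
$$\mathbb Ef(\rho)\le q\bar f(m)+(1-q)f\Big(\frac{1-qm}{1-q}\Big).$$
The right side is convex in $m$, so it is at most (3). The pairs $P=(q,1-q)$, $P'=(rq,1-rq)$ attain the two values in (3). They are admissible, since $q\le1/(1+e^\varepsilon)$ implies $(1-rq)/(1-q)\in[e^{-\varepsilon},e^\varepsilon]$.

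For larger $q$, use $\mathbb Ef(\rho)\le\bar f(1)$, which holds for every admissible pair. The pair above with $\hat q=1/(1+e^\varepsilon)$ and $r=e^\varepsilon$ attains it, because its ratio takes only the values $e^{\pm\varepsilon}$. This proves (3), and $f(\rho)=\rho^{-l}$ gives the formula for $A$.

Taylor's theorem at $\rho=1$ gives
$$e^{-(l+2)\varepsilon}\,\tfrac{l(l+1)}2\,\mathbb E(\rho-1)^2\;\le\;\mathbb E\rho^{-l}-1\;\le\; e^{(l+2)\varepsilon}\,\tfrac{l(l+1)}2\,\mathbb E(\rho-1)^2.\tag{4}$$
By (3) with $f(\rho)=(\rho-1)^2$,
$$\mathbb E(\rho-1)^2\le(e^\varepsilon-1)^2\frac{\hat q}{1-\hat q}\le\varepsilon^2e^{2\varepsilon}\varphi(q).$$
Since $(l+4)\varepsilon\le4x$, we obtain $A(l,q)\le ue^{4x}\varphi(q)$. ∎

### A.2 Stability of the charges

The function $\psi$ is continuously differentiable, equals $1$ on $[1/2,1]$, and satisfies
$$q\le\varphi\le\psi\le\min\{1,\,4q,\,(1+3h)\varphi\},\qquad|\psi'|\le6,\qquad\mathrm{Lip}(\psi')\le H:=20/h.\tag{5}$$

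To check this, let $b(y)=4y(1-y/h)^2$ on $[0,h]$. Then $0\le b\le h$, $-4/3\le b'\le4$ and $|b''|\le16/h$. On $[0,1/2]$ we have $1\le\varphi'\le4$ and $0\le\varphi''\le16$. The pieces of $\psi$ join with matching derivatives because $b(0)=b(h)=b'(h)=0$ and $b'(0)=4=\varphi'(\frac12-)$. The bound $\psi\le1$ follows from $\varphi=1-4y/(1+2y)$ and $(1-y/h)^2\le1/(1+2y)$. The other two upper bounds follow because $\psi=\varphi$ for $q\le1/4$, while $\varphi\ge1/3$ for $q\ge1/4$.

**Lemma 7.** *Let $\varepsilon\le1/4$. Let $p,q,w$ and $p',q',w'$ be the law, error probability and charge of one query on two neighboring datasets. Then $e^{-\varepsilon}q\le q'\le e^\varepsilon q$, and*
$$|w(o)-w'(o)|\le4H\varepsilon q\ \text{ for all }o,\qquad|\mathbb E_p[w-w']|\le4H\varepsilon^2q.$$

*Proof.* Put $z_j=1-p(j)$ and $z_j'=1-p'(j)$. By privacy, these are within a factor $e^\varepsilon$ of each other. So are their minima $q$ and $q'$.

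Let $\ell_z(v)=\psi(z)+\psi'(z)(v-z)$. For $z\ge1/2$ we have $\ell_z\equiv1$, and at most one $z_j$ is below $1/2$. Therefore
$$w(o)=1+\sum_j\big(\ell_{z_j}(\mathbf 1[o\ne j])-1\big),$$
and likewise for $w'$. This representation covers the case in which the likeliest label changes.

Only the at most two indices with $\min\{z_j,z_j'\}<1/2$ contribute to $w-w'$. For each of them the minimum is at most $e^\varepsilon q$, so $|z_j-z_j'|\le(e^\varepsilon-1)e^\varepsilon q\le2\varepsilon q$.

Almost everywhere, $\partial_z\ell_z(v)=\psi''(z)(v-z)$. So each index contributes at most $2H\varepsilon q$ in absolute value. Since $\ell_z$ is affine, the mean of that contribution under $p$ is $\psi(z_j)-\ell_{z_j'}(z_j)$. This has absolute value at most $H(z_j-z_j')^2/2\le2H\varepsilon^2q$. ∎

### A.3 An identity for stopped interactions

This subsection applies to any stopping rule. Fix neighbors $d,d'$, and mark quantities computed on $d'$ with a prime. We may take the student to be deterministic, because adding its coins to the view averages $e^\alpha$ over them.

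Let $\mathrm{st}(o_{1:t})$ be the probability that the rule, run on $d$ and fed the answers $o_{1:t}$, stops after exactly $t$ answers. The view $o_{1:t}$ has probability $\mathrm{st}(o_{1:t})\prod_{i\le t}p_i(o_i)$. Define
$$a_t=\log\sum_op_t(o)^{l+1}p_t'(o)^{-l},\qquad\tilde p_t=e^{-a_t}p_t^{l+1}(p_t')^{-l},\qquad R=\log\frac{\mathrm{st}(o_{1:\tau})}{\mathrm{st}'(o_{1:\tau})}.$$
Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to the process in which answers are drawn from $\tilde p_t$ and the rule is run unchanged on $d$. Summing over views gives
$$e^{\alpha(l;d,d')}=\tilde{\mathbb E}\exp\Big(lR+\sum_{t\le\tau}a_t\Big),\qquad\tilde{\mathbb E}e^{-R}\le1.\tag{6}$$
The inequality holds because $\mathrm{st}'\prod_i\tilde p_i$ is also a probability law on views. It is an equality if $\mathrm{st}$ and $\mathrm{st}'$ have the same support.

Finally, $0\le a_t\le l\varepsilon$, so $e^{-2x}\le\tilde p_t/p_t\le e^x$. For $x\le1/2$ this gives
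$$|\tilde p_t/p_t-1|\le2x.\tag{7}$$

### A.4 Proof of Theorem 2

All implied constants here are absolute. By taking $c$ small and $C$ large, we may assume that $x\le1/600$, that $s\ge1$, and that $s/K=(hK)^{-2/3}\le1/1200$.

Write $\psi_t=\psi(q_t)$ and $\Psi_t=\sum_{i\le t}\psi_i$. Let $\tilde{\mathbb E}_t$ denote expectation given $\xi$ and everything before answer $t$.

Let $X_t$ be either $w_t-\psi_t$ or $(w_t-w_t')/(H\varepsilon)$. By (5), (7) and Lemma 7, both choices satisfy
$$|X_t|\le6,\qquad|\tilde{\mathbb E}_tX_t|\le12x\psi_t,\qquad\tilde{\mathbb E}_tX_t^2\le72\psi_t.$$
Put $\kappa(\theta)=12x\theta+72\theta^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, for every $0\le\theta\le1/6$ and either sign,
$$\exp\Big(\pm\theta\sum_{i\le t}X_i-\kappa(\theta)\Psi_t\Big)\quad\text{is a supermartingale.}\tag{8}$$

**Step 1: the account barely exceeds the budget.** Let $I_t=\mathbf 1[W_{t-1}\ge K-s\xi+7]$. Since $|w_t|\le7$, if $I_t=1$ then $\pi_t\ge q_t$ whatever the answer is. Considering the last $t\le\tau$ with $I_t=0$, if there is one, shows that
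$$W_\tau\le K+Z,\qquad Z:=s|\xi|+14+\sum_{t\le\tau}I_t|w_t|.$$

By (5) and (7), $\tilde{\mathbb E}_t|w_t|\le4q_t+24q_t=28q_t$. Using $e^y\le1+2y$ on $[0,1]$, we get $\tilde{\mathbb E}_te^{|w_t|/112}\le1+q_t/2$. We claim that, whenever step $t$ is reached,
$$\tilde{\mathbb E}_t\exp\Big(\frac1{112}\sum_{i=t}^\tau I_i|w_i|\Big)\le2.$$
Use backward induction from the horizon, where the rule always stops. If $I_t=0$, step $t$ contributes nothing. If $I_t=1$, the left side is at most
$$\tilde{\mathbb E}_t\big[e^{|w_t|/112}(\pi_t+2(1-\pi_t))\big]\le(1+q_t/2)(2-q_t)\le2.$$
This proves the claim. Hence $\tilde{\mathbb E}e^{Z/(112s)}\le2\cdot\frac{112}{111}\cdot e^{1/8}\le e$. By Jensen's inequality,
$$\tilde{\mathbb E}e^{\theta Z}\le e^{112\theta s}\qquad\text{for }0\le\theta\le1/(112s).\tag{9}$$

**Step 2: so does the total cost.** Let $0\le\beta\le1/(600s)$ and $\theta=2\beta+\kappa(4\beta)$. We have $\kappa(4\beta)=48x\beta+1152\beta^2\le2\beta$. So $\theta\le4\beta$ and $\theta-\kappa(\theta)\ge2\beta$. Therefore
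$$e^{\beta\Psi_\tau}\le\Big(e^{\theta(\Psi_\tau-W_\tau)-\kappa(\theta)\Psi_\tau}\Big)^{1/2}e^{\theta(K+Z)/2}.$$
Apply the Cauchy–Schwarz inequality, optional stopping in (8), and (9). The result is
$$\log\tilde{\mathbb E}e^{\beta\Psi_\tau}\le\tfrac12\theta K+56\theta s\le\beta\big(K+O(xK+\beta K+s)\big).\tag{10}$$

**Step 3: the leak from stopping is bounded by the gap between the accounts.** Fix $o_{1:t}$ and let $D=\varepsilon+\max_{i\le t}|W_i-W_i'|/s$. Regard $\pi_i$ as a function of $\xi$. Since $q_i$ and $q_i'$ are within a factor $e^\varepsilon$,
$$e^{-2D}\pi_i(\xi)\le\pi_i'(\xi-D)\le\pi_i(\xi)\qquad(i\le t).$$
Now
$$\mathrm{st}'(o_{1:t})=\int\tfrac12e^{-|\xi-D|}\,\pi_t'(\xi-D)\prod_{i<t}\big(1-\pi_i'(\xi-D)\big)\,d\xi\;\ge\; e^{-3D}\,\mathrm{st}(o_{1:t}).$$
The same holds with $d$ and $d'$ exchanged. So the supports agree, $\tilde{\mathbb E}e^{-R}=1$, and
$$|R|\le3\varepsilon+3H\varepsilon G/s,\qquad G:=\max_{t\le\tau}\frac{|W_t-W_t'|}{H\varepsilon}.\tag{11}$$

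**Step 4: the gap is small.** Let $\sigma=\sqrt K+xK$ and $\theta=1/(6\sigma)$, so that $\kappa(\theta)\le4/K$. Take $X_t=(w_t-w_t')/(H\varepsilon)$, and let $U$ be the maximum of the exponent in (8) over both signs and $0\le t\le\tau$.

The maximal inequality for nonnegative supermartingales gives $\tilde{\mathbb P}(U\ge y)\le2e^{-y}$, so $\tilde{\mathbb E}e^{U/2}\le4$. Also $\theta G\le U+4\Psi_\tau/K$. By Cauchy–Schwarz and (10) with $\beta=2/K$,
$$\tilde{\mathbb E}e^{G/(24\sigma)}\le2\big(\tilde{\mathbb E}e^{2\Psi_\tau/K}\big)^{1/2}=O(1).$$

Let $\omega=H\varepsilon\sigma/s$. Since $s^3=K/h^2$,
$$\varepsilon^2\le\omega^2=400\,\varepsilon^2s(1+x\sqrt K)^2\le800\,\varepsilon^2\Gamma.$$
By (11), $|R|\le3\omega(1+G/\sigma)$, and thus $\tilde{\mathbb E}e^{|R|/(72\omega)}=O(1)$. For small enough $c$, the hypothesis $x^2\Gamma\le c$ gives $(2l+1)\omega\le1/144$. It follows that
$$\tilde{\mathbb E}\big[R^2e^{(2l+1)|R|}\big]=O(\omega^2)=O(\varepsilon^2\Gamma).\tag{12}$$

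**Step 5: conclusion.** By Taylor's theorem, for all real $y$,
$$e^{2ly}-1+2l(e^{-y}-1)\le l(2l+1)\,y^2e^{(2l+1)|y|}.$$
Put $y=R$, and use $\tilde{\mathbb E}e^{-R}=1$ and (12). This gives $\tilde{\mathbb E}e^{2lR}\le1+O(u\Gamma)$.

By Theorem 1, $a_t\le ue^{4x}\psi_t$. The value $\beta=2ue^{4x}\le2x^2\le2c/s$ is allowed in (10). Cauchy–Schwarz in (6) now yields
$$\alpha(l;d,d')\le\tfrac12\log\tilde{\mathbb E}e^{2lR}+\tfrac12\log\tilde{\mathbb E}e^{\beta\Psi_\tau}\le O(u\Gamma)+ue^{4x}\big(K+O(xK+s)\big).$$
The right side is $u\big(K+O(\Gamma+xK)\big)$. ∎

### A.5 Proof of Lemma 3

Generate all $T$ answers from their true laws without stopping, and apply the rule afterwards. The answers are then independent of $\xi$ and of the stopping coins. Call $t$ *covered* if it meets the two conditions of the lemma. The covered steps form an initial segment.

The process $W_t-\Psi_t$ is a martingale with increments bounded by $6$ and predictable variance $V_t=\sum_{i\le t}\psi'(q_i)^2q_i(1-q_i)$. Freedman's (1975) inequality states that
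$$\Pr[\exists t:\ W_t-\Psi_t\ge a,\ V_t\le V]\le\exp\Big(-\frac{a^2}{2V+4a}\Big).$$
For $a=\sqrt{2VL'}+4L'$, this is at most $\eta/2$. Also $\Pr[\xi>L']=\eta/4$.

Outside these two events, every covered $t<T$ has $W_t\le N+a$, and so
$$\pi_t\le q_t\cdot\frac{\eta^2}{8N}\cdot\frac2\eta.$$
The covered $q_t$ sum to at most $N$. So the conditional probability of stopping at any such step is at most $\eta/4$. ∎

### A.6 Proof of Theorem 4

In both parts we choose $K\in[N,2N]$ to satisfy Lemma 3 with the upper bound $(2N/h^2)^{1/3}$ in place of $s$. Note that $\log(8N/\eta^2)=O(L)$, and that $\Gamma=O(sL)$ at moderate orders.

(a) Take $h=\min\{1/4,1/2-\bar q\}$, so $s=\Theta(N^{1/3})$ and $sL=o(\Delta)$. For $q\le\bar q$ we have $\psi(q)=\varphi(q)$ and $\psi'(q)^2q(1-q)=\varphi(q)/(1-q)^2$. Lemma 3 with $V=N/(1-\bar q)^2$ gives completeness with $K=N+(1+o(1))\Delta$. Since $\Gamma=o(\Delta)$ and $x^2\Gamma=O(L^2N^{-2/3})=o(1)$, Theorem 2 gives the moment bound.

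(b) Take $h=L^{3/5}N^{-2/5}$, so that $hN$ and $sL$ are both $\Theta((NL)^{3/5})$. By (5), Lemma 3 applies with $(1+3h)N$ in place of $N$ and with $V=36N$. It gives completeness with $K=N+O((NL)^{3/5})$. Finally, $x^2\Gamma=O(L^{8/5}N^{-2/5})=o(1)$ and $xK=O(\sqrt{NL})$, so Theorem 2 gives the moment bound. ∎

## B Lower bounds for stopping rules

Both proofs use one query. On a dataset $d_j$ with $j$ marked records, it returns $1$ with probability $q^{(j)}=\bar qe^{-j\varepsilon}$, and $0$ otherwise. It is $(\varepsilon,0)$-differentially private, since $1\le(1-qe^{-\varepsilon})/(1-q)\le1+\varepsilon$ for $q\le1/2$.

Put $\varphi_j=\varphi(q^{(j)})$ and $T_j=\lfloor N/\varphi_j\rfloor$. The student repeats the query $T=\lceil2N/\varphi_0\rceil=O(N)$ times. We use only indices with $j\varepsilon=o(1)$, for which $T_j\le T$. Let $P_j$ be the law of the view on $d_j$.

Completeness and the identity $\varphi_0/\varphi_k=(e^{k\varepsilon}-\bar q)/(1-\bar q)$ give
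$$P_j(\tau<T_j)\le\eta,\qquad\varphi_0T_k\ge N+\frac{Nk\varepsilon}{1-\bar q}-1.\tag{13}$$

For the pair $d_j,d_{j+1}$, one query has $\mathbb E(\rho-1)^2=(1-e^{-\varepsilon})^2\varphi_j$. By (4), its moment is at least $(1-O(x))u\varphi_j$. Jensen's inequality in both parts of (6) then gives
$$\alpha(l)\ge l\,\tilde{\mathbb E}R+(1-O(x))\,u\varphi_j\,\tilde{\mathbb E}\tau,\qquad\tilde{\mathbb E}R\ge0.\tag{14}$$

### B.1 Proof of Theorem 5

We apply (14) with $j=0$. Generate all $T$ answers in advance. By (7), the likelihood ratio of the tilted answers to the true ones has third moment $(1+O(x^2))^T=e^{o(L)}$. Hölder's inequality gives, for every event $E$,
$$\tilde{\mathbb P}(E)\le e^{o(L)}P_0(E)^{2/3}.\tag{15}$$
In particular, $\tilde{\mathbb P}(\tau<T_0)\le e^{-L/2}\le N^{-1/2}$ for large $N$. With (14), this proves the first claim.

For the second claim, fix $\zeta\in(0,1)$ and let
$$k=\big\lfloor(1-\zeta)\sqrt{2L/N}/\varepsilon\big\rfloor.$$
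Then $k\to\infty$, because $N\varepsilon^2\le Nx^2=o(L)$. By hypothesis, there is $\mu=(1+o(1))N\varepsilon^2/2$ such that
$$D_\lambda(P_j\|P_{j+1})\le\lambda\mu\qquad\text{for }1<\lambda\le(1+\zeta)k.$$

We claim that $D_\lambda(P_j\|P_{j+m})\le\lambda m^2\mu$ whenever $\lambda>1$ and $\lambda m\le(1+\zeta)k$. The weak triangle inequality (Mironov, 2017) states that for $p>1$,
$$D_\lambda(P\|Q)\le\frac{\lambda-1/p}{\lambda-1}D_{p\lambda}(P\|S)+D_{(p\lambda-1)/(p-1)}(S\|Q).$$
For $m\ge2$, take $S=P_{j+1}$ and $p\lambda=1+m(\lambda-1)$. The coefficient is then $m/p$, and the last order is $\lambda m/(m-1)$. By induction on $m$, the right side is at most $\lambda m\mu+\lambda m(m-1)\mu$. This proves the claim.

With $\lambda=1+\zeta$ and $m=k$, we get for large $N$
$$D_{1+\zeta}(P_0\|P_k)\le(1+\zeta)(1-\zeta)^2(1+o(1))L\le(1-\zeta)L.$$
By Hölder's inequality and (13),
$$P_0(\tau<T_k)\le\big(e^{(1-\zeta)L}P_k(\tau<T_k)\big)^{\zeta/(1+\zeta)}\le e^{-\zeta^2L/2}.$$
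So on $d_0$, the rule almost always continues for as long as it must on $d_k$. By (15), $\tilde{\mathbb P}(\tau<T_k)=o(1)$. Using (13) and $\sqrt N=o(\Delta)$,
$$\varphi_0\tilde{\mathbb E}\tau\ge\varphi_0T_0(1-N^{-1/2})+\varphi_0(T_k-T_0)(1-o(1))\ge N+(1-\zeta-o(1))\Delta.$$
Substitute this into (14) and use $xN=o(\Delta)$. Since $\zeta$ was arbitrary, the theorem follows. ∎

### B.2 Proof of Theorem 6

Suppose that $\alpha(l)\le u(N+B)$ with $\sqrt N\le B\le N^{2/3}$. It suffices to show that $B=\Omega(N^{2/3})$. Note that $xN=O(\sqrt N)=O(B)$.

Let $\nu_j$ be the law of $\tau$ on $d_j$. The rule is label-blind, so tilting the answers does not change this law, and $\tilde{\mathbb E}R=\mathrm{KL}(\nu_j\|\nu_{j+1})$. By (13) and $\eta\le1/N$, we have $\varphi_j\mathbb E_{\nu_j}\tau\ge N-2$. Hence (14) gives
$$\mathrm{KL}(\nu_j\|\nu_{j+1})=O(\varepsilon^2B),\qquad\varphi_0\mathbb E_{\nu_0}\tau\le N+O(B).$$

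Since $\nu_0(\tau<T_0)\le1/N$, the second bound implies $\varphi_0\mathbb E_{\nu_0}(\tau-T_0)_+=O(B)$. By Markov's inequality, there is a constant $C_1$ with
$$\nu_0(\varphi_0\tau<N+C_1B)\ge\tfrac12.$$
Let $k=\lceil(C_1B+1)/(N\varepsilon)\rceil$. Since $N\varepsilon=O(B)$, we have $k=O(B/(N\varepsilon))$ and $k\varepsilon=o(1)$. By (13),
$$\nu_0(\tau<T_k)\ge\tfrac12,\qquad\nu_k(\tau<T_k)\le\eta.$$
So the Hellinger distance between $\nu_0$ and $\nu_k$ is bounded below by a positive constant. That distance is a metric and is at most $\sqrt{\mathrm{KL}}$. Summing over the $k$ steps gives
$$\Omega(1)\le k\cdot O(\varepsilon\sqrt B)=O(B^{3/2}/N),$$
and therefore $B=\Omega(N^{2/3})$. ∎
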